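\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{definition}{\bf Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Optimal Approximate Controls for Parabolic Integro--Differential Equations: A Corrected Penalty Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the controlled equation
$$y'+Ay=\int_0^t B(t,s)y(s)\,ds+Gu,\qquad y(0)=y_0,$$
in a Hilbert space, with $A$ self-adjoint and positive definite, $B$ and $\partial_tB$ dominated by $A$, and $G$ bounded. The main theorem of Kumar, Pani and Joshi (arXiv:1606.03673) asserts that the least-norm control bringing $y(T)$ within $\delta>0$ of a target $\hat y$ is a limit of minimizers for the penalty $\|y(T)-\hat y\|^2$. We show that this is false as stated, and determine exactly when it holds. With the penalty $(\|y(T)-\hat y\|-\delta)_+^2$, the whole family of minimizers converges strongly to the least-norm control whenever an admissible control exists. The proof takes a few lines and rests on the parallelogram law. We also show that, contrary to another assertion of that paper, a constant kernel of rank one can destroy approximate controllability. The property is preserved if $G$ has dense range, or if $B=a(t,s)A+b(t,s)I$ with scalar $C^1$ functions $a$ and $b$.
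\end{abstract}

\section{Introduction}
Let $X$ and $U$ be nonzero real Hilbert spaces. We study the control system
\begin{equation}\label{sys}
y'(t)+Ay(t)=\int_0^tB(t,s)y(s)\,ds+Gu(t),\quad t\in[0,T],\qquad y(0)=y_0\in X,
\end{equation}
with controls $u\in Y=L^2(0,T;U)$. The operator $A$ is self-adjoint and bounded below by a positive constant, the operators $B(t,s)$ are defined on $D(A)$, and $G$ is bounded.

The standard example has $X=L^2(\Omega)$, an elliptic operator $A$ with Dirichlet conditions, and a differential operator $B(t,s)$ of order at most two. It models the flow of heat in a medium with memory, and we return to it in Section 4.

For the heat equation with a scalar convolution kernel, Barbu and Iannelli \cite{BI} proved approximate controllability for a class of completely monotone kernels. Halanay and Pandolfi \cite{HP} extended this to all $C^1$ kernels by comparison with the memoryless equation. Null controllability can fail; see \cite{HP} and, for kernels depending on the space variable, Souza and Vanlaere \cite{SV}. The computation of controls by penalizing the terminal error is described by Glowinski, Lions and He \cite{GLH} and by Boyer \cite{Bo}. It is a form of Tikhonov regularization, and its convergence for exactly reachable targets is classical; see Engl {\it et al.} \cite{EHN} and, for a recent treatment of the heat equation, Kwon \cite{Kw}. Kumar, Pani and Joshi \cite{KPJ} applied this penalty to (\ref{sys}) with a fixed tolerance $\delta>0$. All our references to their work are to the arXiv text.

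To state the problem, write $Wu$ for the mild solution of (\ref{sys}), which is constructed in Section 2, and fix a target $\hat y\in X$. By linearity,
$$(Wu)(T)-\hat y=\E u-z,$$
where $\E u$ is the final state reached from $y_0=0$ and $z=\hat y-(W0)(T)$. In \cite{KPJ} the same vector is written $LGu+L\tilde BWu-\hat z$. For $\delta\geq0$ put
$$U_\delta=\{u\in Y:\|\E u-z\|\leq\delta\},\qquad \delta_*=\inf_{u\in Y}\|\E u-z\|,\qquad J(u)=\tfrac12\|u\|_Y^2 .$$

\begin{definition}
We call (\ref{sys}) approximately controllable when the range of $\E$ is dense, that is, when $\delta_*=0$ for all $y_0$ and $\hat y$.
\end{definition}

\noindent{\bf Main Problem.}
\begin{itemize}
\item[(i)] Decide whether $U_\delta$ is nonempty.
\item[(ii)] When it is, construct an {\em optimal pair} $(u_\delta^*,Wu_\delta^*)$, meaning that
\begin{equation}\label{con}
u_\delta^*\in U_\delta,\qquad J(u_\delta^*)=\inf_{u\in U_\delta}J(u).
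\end{equation}
\end{itemize}

The main theorem of \cite{KPJ}, Theorem 2.3 there, addresses (ii) through the minimizers $\hat u_\epsilon$ of
\begin{equation}\label{quad}
J_\epsilon(u)=J(u)+\frac1{2\epsilon}\|\E u-z\|^2,\qquad u\in Y.
\end{equation}
It assumes (A1)--(A4) below, $\delta>0$ and $U_\delta\neq\emptyset$. It asserts that $(\hat u_\epsilon,W\hat u_\epsilon)$ tends to an optimal pair along some sequence $\epsilon\to0$, and that the whole family converges if $U_\delta$ is a singleton.

{\em That theorem is false as stated, so no proof of it can be given.} The functional (\ref{quad}) does not involve $\delta$, whereas $u_\delta^*$ does; Example \ref{ex} is a scalar counterexample. We prove the following instead, under the standing assumptions (A1), (A2) and (A4).
\begin{itemize}
\item The asserted conclusion holds once $\|\E u-z\|$ in (\ref{quad}) is replaced by $(\|\E u-z\|-\delta)_+$. No hypothesis is added, (A3) is not needed, and the whole family converges (Theorem \ref{main}).
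\item With (\ref{quad}) unchanged, the conclusion holds if and only if $\delta=\delta_*$ or $\|z\|=\delta_*$. If $\delta_*<\delta<\|z\|$, then $u_\delta^*=\hat u_\epsilon$ for a positive value of $\epsilon$ (Theorem \ref{exact}).
\end{itemize}

The argument in \cite{KPJ} uses complete continuity of $W$, weakly convergent subsequences, weak lower semicontinuity and a monotonicity lemma in four parts. Here the single inequality (\ref{key}) gives existence, uniqueness and strong convergence, and the spectral calculus customary in regularization theory is not needed either. The ingredients are classical. The corrected functional is an exterior penalty in the sense of Fiacco and McCormick \cite{FM}, the use of the parallelogram law comes from the usual proof of the nearest point theorem in Hilbert space, and the choice of $\epsilon$ in Theorem \ref{exact} is Morozov's discrepancy principle \cite{Mo}.

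For part (i), Theorem 2.1 of \cite{KPJ} asserts that (\ref{sys}) inherits approximate controllability from the equation with $B\equiv0$. This also fails in general (Theorem \ref{neg}). We prove it when $G$ has dense range, and when $B=a(t,s)A+b(t,s)I$ with scalar $C^1$ coefficients (Theorem \ref{pos}).

Section 2 treats the penalty method, and Section 3, which is not needed for it, treats controllability. Section 4 applies the results to the partial integro--differential equation considered in \cite{KPJ}.

\section{Existence of the optimal pair and convergence of the penalized pairs}
Let $S(t)=e^{-tA}$ and $\mathcal T=\{(t,s):0\leq s\leq t\leq T\}$. The assumptions are those of \cite{KPJ}, with the smoothness required in (A2) made explicit.
\begin{description}
\item{(A1)} $S(t)$ is bounded on $[0,T]$. For our $A$ this is automatic, with $\|S(t)\|\leq1$.
\item{(A2)} $A^{-1}B(t,s)$ extends from $D(A)$ to a bounded operator $C(t,s)$ on $X$. Both $C$ and its strong derivative $C_t$ in the first variable are strongly continuous on $\mathcal T$, with norms at most $\alpha$.
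\item{(A3)} Approximate controllability holds when $B\equiv0$.
\item{(A4)} $G$ is linear and bounded from $Y$ to $L^2(0,T;X)$.
\end{description}
From now on (A1), (A2) and (A4) are in force, and (A3) is used only where it is named. Set
$$(Kf)(t)=\int_0^tS(t-\tau)f(\tau)\,d\tau,\qquad(\tilde By)(t)=\int_0^tB(t,s)y(s)\,ds .$$
The mild form of (\ref{sys}) is $y=S(\cdot)y_0+K\tilde By+KGu$. As in \cite{KPJ}, the term $K\tilde By$ is given a meaning for $X$-valued $y$ by integration by parts. For $x\in D(A)$, integrating the $\tau$-derivative of $S(t-\tau)C(\tau,s)x$ shows that $\int_s^tS(t-\tau)B(\tau,s)x\,d\tau$ equals
\begin{equation}\label{N}
N(t,s)x:=C(t,s)x-S(t-s)C(s,s)x-\int_s^tS(t-\tau)C_t(\tau,s)x\,d\tau .
\end{equation}
This formula defines a strongly continuous family of operators on $X$, with $\|N(t,s)\|\leq M:=\alpha(2+T)$. A mild solution is thus a function $y\in C([0,T];X)$ such that
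\begin{equation}\label{mild}
y=S(\cdot)y_0+\tilde Ny+KGu,\qquad(\tilde Ny)(t)=\int_0^tN(t,s)y(s)\,ds .
\end{equation}

\begin{lemma}\label{wp}
Equation (\ref{mild}) has exactly one solution $Wu$, and $W:Y\to C([0,T];X)$ is affine and continuous. In particular, $\E:Y\to X$ is linear and bounded.
\end{lemma}
\pf By induction, $\|(\tilde N^ny)(t)\|\leq\|y\|_\infty(Mt)^n/n!$. Hence $I-\tilde N$ has the inverse $\sum_{n\geq0}\tilde N^n$ on $C([0,T];X)$, of norm at most $e^{MT}$. Finally, $\|KGu\|_\infty\leq\sqrt T\,\|G\|\,\|u\|_Y$. \eop

For a continuous convex function $P:Y\to[0,\infty)$ and $\epsilon>0$, define
$$F_\epsilon(u)=J(u)+\frac1{2\epsilon}P(u),\qquad m(\epsilon)=\inf_{u\in Y}F_\epsilon(u).$$

\begin{lemma}\label{par}
$F_\epsilon$ has a unique minimizer $u_\epsilon$, and
\begin{equation}\label{cauchy}
\tfrac14\|u_\epsilon-u_\eta\|^2\leq m(\eta)-m(\epsilon)\qquad\mbox{for }0<\eta<\epsilon .
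\end{equation}
\end{lemma}
\pf We have $m(\epsilon)\leq F_\epsilon(\frac{u+v}2)$ for all $u,v\in Y$. The parallelogram law and the convexity of $P$ turn this into
\begin{equation}\label{key}
\tfrac14\|u-v\|^2\leq F_\epsilon(u)+F_\epsilon(v)-2m(\epsilon).
\end{equation}
So a minimizing sequence is Cauchy, its limit is a minimizer by continuity, and any two minimizers coincide. For (\ref{cauchy}), take $u=u_\epsilon$, $v=u_\eta$ and use $F_\epsilon(u_\eta)\leq F_\eta(u_\eta)=m(\eta)$. \eop

The corrected main theorem follows at once.

\begin{theorem}\label{main}
Assume (A1), (A2) and (A4), and let $\delta\geq0$ be such that $U_\delta\neq\emptyset$. Take
$$P(u)=\big(\|\E u-z\|-\delta\big)_+^2,$$
or any other continuous convex $P\geq0$ whose zero set is $U_\delta$. Then (\ref{con}) has a unique solution $u_\delta^*$, and
$$(u_\epsilon,Wu_\epsilon)\to(u_\delta^*,Wu_\delta^*)\quad\mbox{in }Y\times C([0,T];X)\quad\mbox{as }\epsilon\to0 .$$
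\end{theorem}
\pf Since $P$ vanishes on $U_\delta$,
\begin{equation}\label{bound}
J(u_\epsilon)+\frac1{2\epsilon}P(u_\epsilon)=m(\epsilon)\leq J(v)\qquad\mbox{for all }v\in U_\delta .
\end{equation}
Thus $m(\epsilon)$, which increases as $\epsilon\downarrow0$, has a finite limit. By (\ref{cauchy}), $u_\epsilon$ converges in $Y$ to some $u_\delta^*$. Letting $\epsilon\to0$ in (\ref{bound}) gives $P(u_\delta^*)=0$ and $J(u_\delta^*)\leq J(v)$ for all $v\in U_\delta$. So $u_\delta^*$ solves (\ref{con}). It is the only solution because $U_\delta$ is convex and $J$ is strictly convex. The states converge by Lemma \ref{wp}. \eop

We turn to the unmodified functional (\ref{quad}). Lemma \ref{par} shows that it has a unique minimizer $\hat u_\epsilon$.

\begin{example}\label{ex}\rm
Let $X=U=\mathbb R$, $A=G=1$, $B=0$, $y_0=0$, $\hat y=1$ and $\delta=\frac12$. Then (A1)--(A4) hold, $U_\delta\neq\emptyset$, and $W$ is compact into $L^2(0,T)$. With $g(t)=e^{t-T}$ we have $\E u=\langle g,u\rangle$ and $z=1$, so that
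$$\hat u_\epsilon=\frac g{\epsilon+\|g\|^2}\longrightarrow\frac g{\|g\|^2},\qquad\mbox{whereas}\qquad u_\delta^*=\frac g{2\|g\|^2}.$$
This contradicts \cite[Theorem 2.3]{KPJ}.
\end{example}

The next theorem describes the general situation. If $U_\delta\neq\emptyset$, then $\delta\geq\delta_*$, and always $\|z\|\geq\delta_*$. Hence (i) and (ii) below cover all cases.

\begin{theorem}\label{exact}
Assume (A1), (A2) and (A4), and let $\delta\geq0$ be such that $U_\delta\neq\emptyset$.
\begin{description}
\item[(i)] If $\delta=\delta_*$ or $\|z\|=\delta_*$, then $(\hat u_\epsilon,W\hat u_\epsilon)\to(u_\delta^*,Wu_\delta^*)$ in $Y\times C([0,T];X)$ as $\epsilon\to0$.
\item[(ii)] If $\delta>\delta_*$ and $\|z\|>\delta_*$, then $\hat u_\epsilon$ does not converge to $u_\delta^*$, even weakly, along any sequence $\epsilon\to0$.
\item[(iii)] If $\delta_*<\delta<\|z\|$, then $\|\E\hat u_\epsilon-z\|=\delta$ for some $\epsilon>0$, and $\hat u_\epsilon=u_\delta^*$ for any such $\epsilon$.
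\end{description}
\end{theorem}
\pf (i) If $\delta=\delta_*$, apply Theorem \ref{main} with $P(u)=\|\E u-z\|^2-\delta_*^2$, for which $F_\epsilon$ and $J_\epsilon$ differ by a constant. If $\|z\|=\delta_*$, the zero control belongs to $U_\delta$ and minimizes both terms of (\ref{quad}). Hence $\hat u_\epsilon=0=u_\delta^*$.

(ii) Put $r(\epsilon)=\|\E\hat u_\epsilon-z\|$. For each $v\in Y$, the inequality $J_\epsilon(\hat u_\epsilon)\leq J_\epsilon(v)$ gives
$$r(\epsilon)^2\leq\epsilon\|v\|^2+\|\E v-z\|^2 .$$
Therefore $r(\epsilon)\to\delta_*$ as $\epsilon\to0$, and any weak limit $u$ along a sequence $\epsilon\to0$ satisfies $\|\E u-z\|\leq\delta_*$. Since $\delta_*<\|z\|$, we have $u\neq0$. Since $\delta_*<\delta$, we have $\lambda u\in U_\delta$ for some $\lambda\in(0,1)$. As $J(\lambda u)<J(u)$, the control $u$ is not optimal.

(iii) The equation $J_\epsilon'(\hat u_\epsilon)=0$ reads $\hat u_\epsilon=(\epsilon I+\E^*\E)^{-1}\E^*z$. So $r$ is continuous, and it tends to $\|z\|$ as $\epsilon\to\infty$. It tends to $\delta_*$ as $\epsilon\to0$, and hence takes the value $\delta$. If $r(\epsilon)=\delta$, then $\hat u_\epsilon\in U_\delta$, and for all $v\in U_\delta$
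$$J(\hat u_\epsilon)+\frac{\delta^2}{2\epsilon}=J_\epsilon(\hat u_\epsilon)\leq J_\epsilon(v)\leq J(v)+\frac{\delta^2}{2\epsilon}.$$
Thus $\hat u_\epsilon$ solves (\ref{con}). \eop

\begin{remark}\label{rem}\rm
For an approximately controllable system and $\delta>0$, the conclusion of \cite[Theorem 2.3]{KPJ} holds only when $z=0$, that is, when the uncontrolled solution already hits the target. The clause of that theorem about singletons is correct: if $\delta>\delta_*$, then $U_\delta$ has interior points, so a singleton falls under (i).
\end{remark}

\begin{remark}\rm
The proof in \cite{KPJ} uses that $J_\epsilon(\hat u_\epsilon)$ has a finite limit, and that $\liminf J(\hat u_\epsilon)\leq J(v)$ for $v\in U_\delta$. Both would follow from (\ref{bound}). That inequality is not available there, because the penalty in (\ref{quad}) does not vanish on $U_\delta$.
\end{remark}

\section{Controllability theorems}
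In this section $G$ is a bounded operator from $U$ to $X$, acting pointwise in time. We begin by showing that (A1)--(A4) do not guarantee $U_\delta\neq\emptyset$. A related failure of unique continuation, caused by a term that is nonlocal in space but has no memory, is recorded by Biccari and Hern\'andez-Santamar\'{\i}a \cite{BH}.

\begin{theorem}\label{neg}
Let $A$ and $G$ satisfy (A3), and suppose that $G^*\phi=G^*A\phi=0$ for some nonzero $\phi\in D(A^2)$. Then there is a bounded operator $B$ of rank one, independent of $(t,s)$, such that every solution of (\ref{sys}) with $y_0=0$ satisfies $\langle y(t),\phi\rangle=0$ on $[0,T]$. In particular, $U_\delta=\emptyset$ for $y_0=0$, $\hat y=\phi$ and $\delta<\|\phi\|$.
\end{theorem}
\pf If $\phi$ were an eigenvector of $A$, then $G^*S(t)\phi$ would vanish for all $t$, contrary to (A3). So there is $\psi\in X$ with $\langle\psi,\phi\rangle=1$ and $\langle\psi,A\phi\rangle=0$. Define
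$$Bx=-\langle x,A^2\phi\rangle\psi .$$
This kernel satisfies (A2). Let $y=K(\tilde By+Gu)$ and $p_j(t)=\langle y(t),A^j\phi\rangle$ for $j=0,1,2$. Testing the equation against $A\phi$ and $\phi$, both of which lie in $D(A)$, gives
$$p_1'+p_2=0,\qquad p_0'+p_1=-\int_0^tp_2(s)\,ds .$$
As $p_1(0)=0$, the first identity says that $p_1(t)=-\int_0^tp_2(s)\,ds$. The second then reads $p_0'=0$, and so $p_0\equiv0$. \eop

\begin{example}\rm
Take $X=\mathbb R^3$, $U=\mathbb R$, $Gu=ue_1$, $\phi=e_3$ and
$$A=\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix}.$$
The vectors $e_1,Ae_1,A^2e_1$ are independent, so (A3) holds by Kalman's rank condition. Theorem \ref{neg} applies, and contradicts \cite[Theorem 2.1]{KPJ}.

It applies equally to the Dirichlet Laplacian on a smooth bounded connected domain $\Omega$, with $G$ the multiplication by the indicator function of a nonempty open set $\omega\subset\Omega$ such that $\Omega\setminus\overline\omega\neq\emptyset$. Here (A3) holds because $S(t)x$ is real analytic in $\Omega$ for $t>0$, and any nonzero $\phi\in C_c^\infty(\Omega\setminus\overline\omega)$ will do.
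\end{example}

Some restriction on $G$ or $B$ is therefore needed, and we give two that suffice. Part (ii) below follows an idea of Halanay and Pandolfi \cite{HP}: a control for the memoryless equation is converted, by solving a Volterra equation, into one for the equation with memory. They use eigenfunction expansions and convolution kernels, neither of which is required here.

\begin{theorem}\label{pos}
Assume (A1) and (A2). The system (\ref{sys}) is approximately controllable in each of the following cases:
\begin{description}
\item[(i)] $G:U\to X$ has dense range;
\item[(ii)] (A3) holds and $B(t,s)=a(t,s)A+b(t,s)I$ with $a,b\in C^1(\mathcal T;\mathbb R)$.
\end{description}
\end{theorem}
\pf We take $y_0=0$ and show that the range of $\E$ is dense.

(i) Fix $w\in U$ and $0<h<T$. Let $u=w/h$ on $[T-h,T]$ and $u=0$ elsewhere. Then $KGu$ vanishes on $[0,T-h]$ and $\|KGu\|_\infty\leq\|Gw\|$. By the series in the proof of Lemma \ref{wp}, $y$ also vanishes on $[0,T-h]$, and $\|y\|_\infty\leq e^{MT}\|Gw\|$. Hence (\ref{mild}) yields
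$$\Big\|\E u-\frac1h\int_0^hS(\sigma)Gw\,d\sigma\Big\|\leq hMe^{MT}\|Gw\| .$$
So $\E u\to Gw$ as $h\to0$, and these limits are dense in $X$.

(ii) Put $c(t)=-a(t,t)$ and $k=b-a_t$, and define $\tilde a$ and $\tilde k$ in the same way as $\tilde B$. Only the part $aA$ of the kernel needs the integration by parts (\ref{N}), and (\ref{mild}) becomes
\begin{equation}\label{scal}
y=KGu+\tilde ay+K(cy+\tilde ky).
\end{equation}
For $v\in C(\mathcal T;U)$ set
$$(\Phi v)(t)=\int_0^tS(t-\theta)Gv(t,\theta)\,d\theta,\qquad
(k^\sharp v)(t,\theta)=\int_0^\theta k(t,t-\rho)\,v(t-\rho,\theta-\rho)\,d\rho .$$
Define $a^\sharp$ likewise, and let $(Hv)(t,\theta)=c(t)v(t,\theta)+(k^\sharp v)(t,\theta)$. Fubini's theorem and the semigroup law give
$$\tilde a\Phi v=\Phi a^\sharp v,\qquad(c+\tilde k)\Phi v=\Phi Hv,\qquad
K\Phi v=\Phi\Big[(t,\theta)\mapsto\int_\theta^tv(\tau,\theta)\,d\tau\Big].$$
Consequently $y=\Phi v$ solves (\ref{scal}) provided that
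\begin{equation}\label{fwd}
v(t,\theta)=u(\theta)+(a^\sharp v)(t,\theta)+\int_\theta^t(Hv)(\tau,\theta)\,d\tau .
\end{equation}

Now let $f\in C([0,T];U)$, and consider the equation
\begin{equation}\label{bwd}
v(t,\theta)=f(\theta)+(a^\sharp v)(t,\theta)-(a^\sharp v)(T,\theta)-\int_t^T(Hv)(\tau,\theta)\,d\tau .
\end{equation}
Give $C(\mathcal T;U)$ the norm $\max_{\mathcal T}e^{\lambda(t-2\theta)}\|v(t,\theta)\|$, where $\lambda>0$. In this norm $\|a^\sharp\|\leq\|a\|_\infty/\lambda$ and $\|k^\sharp\|\leq\|k\|_\infty/\lambda$. Replacing $t$ by $T$ is an operation of norm at most $1$, and integrating the first variable over $[t,T]$ has norm at most $1/\lambda$. The right side of (\ref{bwd}) therefore has Lipschitz constant at most $3\|a\|_\infty/\lambda+\|k\|_\infty/\lambda^2$. For large $\lambda$ it is a contraction, so (\ref{bwd}) has a solution $v$.

This solution satisfies $v(T,\cdot)=f$, and it satisfies (\ref{fwd}) with the continuous control
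$$u(\theta)=f(\theta)-(a^\sharp v)(T,\theta)-\int_\theta^T(Hv)(\tau,\theta)\,d\tau .$$
It follows that $\E u=(\Phi v)(T)=(KGf)(T)$. These vectors are dense in $X$, by (A3) and the density of $C([0,T];U)$ in $Y$. \eop

\section{Application}
Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, and take $X=U=L^2(\Omega)$ and $G=I$. Let $A$ be a symmetric, positive, uniformly elliptic operator of second order with $D(A)=H^2(\Omega)\cap H_0^1(\Omega)$. Let $B(t,s)$ be a differential operator of order at most two, and suppose that all coefficients are smooth on $\mathcal T\times\overline\Omega$. This is the setting of \cite[Section 4]{KPJ}.

To verify (A2), let $B^\dagger$ denote the formal adjoint of $B$. For $\phi\in D(A)$ and $\chi\in X$, both $\phi$ and $A^{-1}\chi$ vanish on $\partial\Omega$. Integration by parts and the boundedness of $A^{-1}:L^2(\Omega)\to H^2(\Omega)$ give
$$|\langle A^{-1}B(t,s)\phi,\chi\rangle|=|\langle\phi,B^\dagger(t,s)A^{-1}\chi\rangle|\leq\alpha\|\phi\|\,\|\chi\| .$$
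Thus $C=(B^\dagger A^{-1})^*$, which is smooth in $(t,s)$ in the operator norm.

Theorem \ref{pos}(i) now gives $\delta_*=0$. Hence, for all $y_0,\hat y\in L^2(\Omega)$ and $\delta>0$, the optimal pair exists and is the limit described in Theorem \ref{main}. If $\delta<\|z\|$, it can also be obtained from the quadratic functional (\ref{quad}), by choosing $\epsilon$ as in Theorem \ref{exact}(iii). If $\delta\geq\|z\|$, then $u_\delta^*=0$.

The numerical example of \cite[Section 5]{KPJ} has $\Omega=(0,1)$, $T=1$, $A=-\partial_x^2$, $B(t,s)=e^{-\pi^2(t-s)}I$, $y_0=\sin\pi x$ and $\hat y=e^{-\pi^2}\sin\pi x$. Its uncontrolled solution is $e^{-\pi^2t}\cosh t\,\sin\pi x$, so that
$$z=e^{-\pi^2}(1-\cosh1)\sin\pi x\neq0 .$$
The target is reached exactly by $u=-te^{-\pi^2t}\sin\pi x$, as noted there. By Theorem \ref{exact}, the controls $\hat u_\epsilon$ converge to the exact control of least norm, and this limit solves (\ref{con}) for no $\delta>0$.

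\begin{remark}\rm
For the heat equation, the kernel of Theorem \ref{neg} is nonlocal in space. We do not decide whether approximate controllability from a subregion $\omega$ persists for every differential operator $B(t,s)$ with coefficients depending on $x$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BI} V. Barbu and M. Iannelli, Controllability of the heat equation with memory, {\it Differential Integral Equations} 13 (2000), 1393--1412.
\bibitem{BH} U. Biccari and V. Hern\'andez-Santamar\'{\i}a, Null controllability of linear and semilinear nonlocal heat equations with integral kernel, arXiv:1711.04690.
\bibitem{Bo} F. Boyer, On the penalised HUM approach and its applications to the numerical approximation of null-controls for parabolic problems, {\it ESAIM Proc.} 41 (2013), 15--58.
\bibitem{EHN} H. W. Engl, M. Hanke and A. Neubauer, {\it Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.
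\bibitem{FM} A. V. Fiacco and G. P. McCormick, {\it Nonlinear Programming: Sequential Unconstrained Minimization Techniques}, Wiley, New York, 1968.
\bibitem{GLH} R. Glowinski, J.-L. Lions and J. He, {\it Exact and Approximate Controllability for Distributed Parameter Systems: A Numerical Approach}, Cambridge University Press, 2008.
\bibitem{HP} A. Halanay and L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, arXiv:1404.2745.
\bibitem{KPJ} A. Kumar, A. K. Pani and M. C. Joshi, Approximate controllability of a class of partial integro-differential equations of parabolic type, arXiv:1606.03673.
\bibitem{Kw} S.-S. Kwon, Quantitative soft-to-hard terminal constraint convergence for the heat equation, arXiv:2605.14060.
\bibitem{Mo} V. A. Morozov, On the solution of functional equations by the method of regularization, {\it Soviet Math. Dokl.} 7 (1966), 414--417.
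\bibitem{SV} D. A. Souza and R. Vanlaere, Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory, arXiv:2612.26463.
\end{thebibliography}

\end{document}
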